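# Linear-Algebraic Weisfeiler–Leman Tests are Incomplete on Graphs with Eigenvalue Multiplicity Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Hordan, Bechler-Speicher, Lifshitz and Dym proposed grading spectral graph neural networks by the largest eigenvalue multiplicity on which they are complete. Every Weisfeiler–Leman (WL) test is now known to fail at multiplicity one, where isomorphism reduces to linear equations modulo two. We determine how far a refinement procedure can climb this hierarchy if it may also use linear algebra over arbitrary fields. One round of spectral message passing, followed by one matrix similarity test over $\mathbb F_2$, is complete on graphs with a simple spectrum. Our main result is that no such procedure reaches the next level. For every $k$, we construct non-isomorphic unweighted graphs with eigenvalue multiplicity at most two that $k$-WL cannot separate, even when it is interleaved with all similarity invariants over all fields.

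## 1 Introduction

Many Graph Neural Networks (GNNs) receive eigenvectors or eigenspace projections as input. Their expressive power is usually compared with the $k$-WL tests. Hordan et al. [1] suggested a spectral scale instead: ask whether a model separates all graphs whose eigenvalues have multiplicity at most $d$. Each level of this scale is a plausible target, since isomorphism is decidable in polynomial time for fixed $d$ [2].

The first level is already difficult. The Eigenspace Projection GNN (EPNN) and its equivariant extension are incomplete there [1], and so is $k$-WL for every $k$ [3]. The obstruction is a system of parity equations on the signs of the eigenvectors. The canonicalization PRiSM [3] attains completeness by solving this system.

This suggests giving a permutation equivariant model layers that compute ranks, or test the solvability of linear systems, over finite fields. We find the exact reach of this approach, using a spectral version of the invertible-map test of Dawar and Holm [4].

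Our contributions are the following.

1. We prove that the test is incomplete at multiplicity two, for every order $k$ and with all fields available together (Theorem 1). The graphs are unweighted, and the construction works for either the adjacency matrix or the Laplacian. Any fixed ring $\mathbb Z/2^c$ may also be added.
2. We prove that the test of order two over $\mathbb F_2$ is complete at multiplicity one. More generally, order $e+2$ suffices for graphs with $n-e$ distinct eigenvalues (Theorem 2).
3. We deduce exactly which combinations of order, fields and multiplicity give completeness (Corollary 1).

| Operations | Simple spectrum | Multiplicity two |
|---|---|---|
| $k$-WL | incomplete [3] | incomplete |
| with all fields of characteristic $\ne2$ | incomplete (Theorem 1) | incomplete |
| with all fields | **complete for $k=2$** (Theorem 2) | **incomplete for all $k$** (Theorem 1) |

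## 2 Related work

### 2.1 Expressivity on simple spectrum graphs

Zhang, Zhao and Maron [5] introduced EPNN and bounded it by $3$-WL. Hordan, Dym and Seppelt [3] extended the incompleteness result of [1] to all of $k$-WL, by encoding Cai–Fürer–Immerman (CFI) graphs [6] as simple spectrum multigraphs. Maehara [7], studying homomorphism counts, makes the spectrum of CFI graphs simple by attaching trees. We also split eigenvalues by attaching graphs. Theorem 2 shows that every simple spectrum counterexample is separated by the test considered here.

### 2.2 Spectral canonicalization

Polynomial-time algorithms for simple spectrum graphs go back to Leighton and Miller [8]. PRiSM [3] is complete on these graphs, and its extension to repeated eigenvalues is heuristic. Theorem 2 uses the same coset structure of sign patterns as PRiSM. What it adds is that a generic test on EPNN's own features suffices.

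### 2.3 Linear algebra in isomorphism tests

Rank over $\mathbb F_2$ separates the classical CFI graphs [9], whereas linear algebra in odd characteristic does not [10]. Lichter [11] defeated characteristic two with CFI structures over $\mathbb Z/2^q$. Dawar, Grädel and Lichter [12] concluded that no invertible-map test of fixed order decides isomorphism of general graphs.

That theorem is the closest predecessor of Theorem 1, and it gives no bound on eigenvalue multiplicities. We take three ideas from Lichter: the large cyclic group, the recursive "blurring" of a twist, and invertibility from odd coefficient sums. Consistent linear combinations of partial isomorphisms also appear in Berkholz and Grohe [13]. We combine these ideas in a short direct proof, which does not invoke the results of [10–12].

## 3 Problem statement

### 3.1 Spectral graph decomposition

A graph on $n$ nodes is represented by a real symmetric matrix $A$. Write $A=\sum_{q=1}^K\lambda_qP_q$, where $\lambda_1>\dots>\lambda_K$ and the $P_q$ are the eigenspace projections. The *multiplicity* of the graph is the largest rank of a $P_q$. The edge features of EPNN are

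$$E(i,j)=\big(\vec\lambda,\,P_1(i,j),\dots,P_K(i,j)\big).$$

They determine $A(i,j)$, and also whether $i=j$. For a simple spectrum, $E(i,j)=(\vec\lambda,V_i\odot V_j)$, where $V_i$ is row $i$ of the eigenvector matrix and $\odot$ is the entrywise product.

### 3.2 The spectral invertible-map test

Two families of square $0/1$ matrices $(M_\gamma)$ and $(M'_\gamma)$ are *similar over a commutative ring $R$* if one invertible matrix $S$ over $R$ satisfies $SM_\gamma=M'_\gamma S$ for all $\gamma$. We write $[M]_R$ for the similarity class.

Fix $k\ge2$ and a collection $\mathcal R$ of commutative rings. The test $k\text{-IM}(\mathcal R)$ colors tuples $\mathbf i\in[n]^k$, starting from

$$h^{(0)}(\mathbf i)=\big(E(i_a,i_b)\big)_{a,b\in[k]}.$$

Let $I,J$ be disjoint lists of $\ell\ge1$ positions each. For each color $\gamma$, define a matrix indexed by $\mathbf u,\mathbf v\in[n]^\ell$:

$$M^{\mathbf i,I,J}_\gamma(\mathbf u,\mathbf v)=\mathbb 1\big[h^{(t)}(\mathbf i[I\leftarrow\mathbf u,\,J\leftarrow\mathbf v])=\gamma\big].$$

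The update rule is

$$h^{(t+1)}(\mathbf i)=\Big(h^{(t)}(\mathbf i),\ \big(\{\!\{h^{(t)}(\mathbf i[a\leftarrow j]):j\in[n]\}\!\}\big)_{a\in[k]},\ \big([M^{\mathbf i,I,J}]_R\big)_{I,J,\,R\in\mathcal R}\Big).\tag{1}$$

**Definition 1 (Separation).** The test *separates* two graphs if their multisets of colors differ in some round. It is *complete* on a class if it separates all non-isomorphic pairs in the class.

For $\mathcal R=\emptyset$, this is $k$-WL with EPNN's edge features. The last component of (1) is the invertible-map step of [4]. For fixed $k$ and a fixed finite field, it can be carried out in polynomial time [4, 14].

## 4 On the incompleteness of linear-algebraic tests

We first construct the counterexamples. We then show that their multiplicity is the least possible, and draw consequences for spectral GNNs.

### 4.1 The test is incomplete at multiplicity two

Let $N\ge2$ be a power of two, let $m\ge3$, and let $b\in\mathbb Z_N^m$. Call a vector over $\mathbb Z_N$ *admissible* if its entries are not all of the same parity. Write $1_u$ for a standard basis vector.

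The *core graph* has two kinds of nodes over each $v\in[m]$:

- *Points* $(v,a)$, for all $a\in\mathbb Z_N^{[m]\setminus\{v\}}$ with $\sum_u a_u=b_v$.
- A *circle* $\{(v,\alpha,z):z\in\mathbb Z_N\}$ for each admissible $\alpha\in\mathbb Z_N^{[m]\setminus\{v\}}$.

Its edges are

$$(v,a)\sim(v,\alpha,\alpha\cdot a),\qquad (v,\alpha,z)\sim(v,\alpha,z+1),\qquad (v,1_u,z)\sim(u,1_v,-z).$$

When $N=2$, a circle is a single edge.

For each circle we will choose a collection of paths, called its *tail*, and attach a private copy to every node of that circle. The tails do not depend on $b$. Denote the resulting connected graph by $G(b)$, and put

$$G_0=G(0),\qquad G_1=G\big(\tfrac N2\,1_1\big).$$

Let $\mathcal R_c$ consist of all commutative rings in which either $2$ is invertible or $2^c=0$. It contains every field.

**Theorem 1 (Incompleteness).** *Let $k\ge2$ and $c\ge1$. Represent graphs either by their adjacency matrices or by their Laplacians. There are choices of $N$, $m$ and the tails such that:*

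1. *$G_0$ and $G_1$ are not isomorphic.*
2. *$k\text{-IM}(\mathcal R_c)$ does not separate $G_0$ and $G_1$.*
3. *Both graphs have multiplicity at most two.*

*If only rings in which $2$ is invertible are allowed, both graphs can be taken to have a simple spectrum.*

*Proof idea.* The graphs differ in whether a system of flow equations modulo $N$ is solvable. Every small subsystem is solvable, and its solutions give partial isomorphisms. We assemble these into the matrices $S$ required by (1).

When $2$ is invertible, we do this separately on each isotypic component of a group of flows. When $2^c=0$, we send the discrepancy $N/2$ down a tree of height $k$ in many ways and add the results. A set of $k$ vertices misses part of every root-to-leaf path. Below a missed vertex, the visible terms cancel modulo $2^c$.

For the spectrum, each circle is rotated by automorphisms, so the resolvent restricted to it is circulant. Its eigenvalues generically have multiplicity at most two. A suitable tail therefore forces every larger eigenspace to vanish on that circle. No eigenvector of the core vanishes on all circles.

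The full proof is in Appendix A. ∎

**Remark.** Similarity over a product of two rings means similarity over each factor. Theorem 1 therefore also covers every $\mathbb Z/q$ with $2^{c+1}\nmid q$.

### 4.2 When is the test complete?

**Theorem 2 (Completeness).** *Let $A$ have $n$ nodes and $n-e$ distinct eigenvalues, and let $k\ge e+2$. Two rounds of $k\text{-IM}(\{\mathbb F_2\})$ separate $A$ from every non-isomorphic graph. In particular, $2\text{-IM}(\{\mathbb F_2\})$ is complete on graphs with a simple spectrum.*

*Proof.* Suppose $A'$ is not separated from $A$ after two rounds. The colors of constant tuples show that both graphs have the same size, eigenvalues and multiplicities $\operatorname{tr}P_q$.

*Step 1: eigenbases.* For each projection $P$ of rank $\mu$, choose $\mu-1$ nodes whose columns in $P$ are independent. Pad this list of $e$ nodes to a tuple $\mathbf z$ of length $k-2$. Choose $\mathbf z'$ such that a tuple of $A'$ beginning with $\mathbf z'$ has color $h^{(2)}(\mathbf z,1,1)$.

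Apply Gram–Schmidt to the chosen columns, and complete each eigenspace with one more unit vector. Inner products of columns of $P$ are entries of $P$, so Gram–Schmidt uses the same coefficients in both graphs. The projection onto the last vector is $P$ minus the projections onto the others.

We obtain orthogonal eigenvector matrices $V,V'$ for which $V_i\odot V_j$ is a function of $h^{(0)}(\mathbf z,i,j)$, with the same function in both graphs. Consequently $h^{(1)}(\mathbf z,i,i)$ determines the EPNN feature

$$\eta_i=\big(V_i\odot V_i,\ \{\!\{(V_j\odot V_j,\ V_i\odot V_j):j\in[n]\}\!\}\big).$$

By the choice of $\mathbf z'$, there is an $S\in GL_n(\mathbb F_2)$ with $SM=M'S$ whenever $M(i,j)$ and $M'(i,j)$ indicate the same condition on $h^{(1)}(\mathbf z,i,j)$ and $h^{(1)}(\mathbf z',i,j)$.

*Step 2: signs.* Fix a column $q$. Let $y,x\in\mathbb F_2^n$ indicate its nonzero and its negative entries. The conditions $V_{iq}V_{jq}\ne0$ and $V_{iq}V_{jq}<0$ have indicator matrices $yy^T$ and $xy^T+yx^T$.

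The first matrix gives $Sy=y'$ and $y'^TS=y^T$. The second then gives

$$(Sx+x')\,y^T=y'\,(x^T+x'^TS).$$

Hence $Sx+x'\in\{0,y'\}$. Negating column $q$ of $V'$ replaces $x'$ by $x'+y'$. We may therefore assume that $Sx=x'$ for every column.

*Step 3: rows.* Fix a node $i'$ of $A'$ and let $H=\{i:S_{i'i}=1\}$. The diagonal indicator matrices of the values of $\eta$ show that $\eta_i=\eta'_{i'}$ for all $i\in H$. Applying $Sy=y'$ to a column in which $V'_{i'}$ is nonzero shows that $|H|$ is odd.

Let $Z$ be the set of rows of $V$ with the same entrywise absolute value as $V'_{i'}$. Fix $i_0\in H$, and write $V_i=s_i\odot V_{i_0}$ with $s_i\in\{\pm1\}^n$ for $i\in H$. The equality $\eta_i=\eta_{i_0}$ implies $s_i\odot Z=Z$. Thus

$$\Big(\bigodot_{i\in H}s_i\Big)\odot V_{i_0}\in Z.$$

Since $|H|$ is odd, the sign bit of this row in any column is $\sum_{i\in H}x_i=x'_{i'}$. So this row equals $V'_{i'}$.

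Every row of $V'$ is therefore a row of $V$. The rows of an orthogonal matrix are distinct, so $V'$ is a row permutation of $V$. Hence $A'$ is isomorphic to $A$. ∎

In particular, graphs satisfying statements 1–3 of Theorem 1 must have at least $k-1$ double eigenvalues.

**Corollary 1.** *Let $k\ge2$ and $d\ge1$, and let $\mathcal R$ be any collection of fields. Then $k\text{-IM}(\mathcal R)$ is complete on graphs of multiplicity at most $d$ if and only if $d=1$ and $\mathcal R$ contains a field of characteristic two.*

*Proof.* By the Noether–Deuring theorem, families of matrices over a field that are similar over an extension are similar over the field itself. So all fields of characteristic two give the same test. Now apply Theorems 1 and 2. ∎

### 4.3 Incompleteness of spectral GNNs with linear-algebraic layers

Consider a model that keeps features on $k$-tuples, initialized from EPNN's edge features. Besides $k$-WL aggregation, allow it *linear-algebraic layers*. Such a layer forms matrices over a field, indexed as in Section 3.2, whose entries are arbitrary functions of the current features. It then records any invariant of their simultaneous similarity class. Examples are ranks, characteristic polynomials, Jordan forms, and the solvability of linear systems.

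**Corollary 2.** *For every $k$, there is one pair of non-isomorphic unweighted graphs of multiplicity two that no such model separates, whatever its depth, width and fields.*

*Proof.* If the features are functions of $h^{(t)}$, each matrix formed by a layer is a fixed linear combination of the $M_\gamma$. The next features are then functions of $h^{(t+1)}$. Apply Theorem 1. ∎

## 5 Future work

Our two graphs are told apart by one linear system modulo $N$, where $N$ grows with $k$ and $c$. We do not know whether a test of fixed order over all the rings $\mathbb Z/q$ is complete at multiplicity two. Theorem 1 shows that any such test needs moduli divisible by arbitrarily large powers of two.

The lower bound concerns equivariant refinement, and does not restrict algorithms that make arbitrary choices, such as that of [2]. Our graphs are also very large, and the size of the smallest counterexample for a given $k$ remains open.

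## Appendix A: Proof of Theorem 1

Choose a power of two $D\ge2^ck$, and set

$$N=2D^k,\qquad m=(2D)^k+2k.$$

For the last assertion of the theorem, take $N=2$ and $m=2k+1$ instead. In that case Section A.2 and Case 1 of Section A.3 are not needed.

Sections A.1–A.3 hold for any tails. We choose the tails in Section A.4.

### A.1 Flows and partial isomorphisms

A *flow* is a map $f:[m]^2\to\mathbb Z_N$ with $f(v,v)=0$ and $f(u,v)=-f(v,u)$. Put

$$f_v=(f(v,u))_{u\ne v},\qquad \partial f(v)=\sum_uf(v,u).$$

Note that $\sum_v\partial f(v)=0$. Flows form an abelian $2$-group $\Phi$. Two flows *agree at* $X\subseteq[m]$ if they have the same $f_v$ for all $v\in X$. Let $\Phi_X$ be the subgroup of flows that agree with zero at $X$.

Let $\widehat G$ be defined like $G(b)$, but with no condition on $\sum_ua_u$. Every $G(b)$ is an induced subgraph of $\widehat G$. A flow acts as an automorphism of $\widehat G$ by

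$$(v,a)\mapsto(v,a+f_v),\qquad(v,\alpha,z)\mapsto(v,\alpha,z+\alpha\cdot f_v),$$

carrying the tails along. We regard a tail as lying over the same $v$ as its circle.

The action over $v$ depends only on $f_v$. If $\partial f(v)=b'_v-b_v$, it maps the nodes of $G(b)$ over $v$ bijectively to those of $G(b')$. In particular, $f$ is an isomorphism from $G(b)$ to $G(b+\partial f)$.

**Lemma 1 (Extension).** *Let $X\subseteq X'\subsetneq[m]$ and $\delta\in\mathbb Z_N^m$, and suppose $\partial f=\delta$ on $X$. Then some flow $f'$ agrees with $f$ at $X$ and has $\partial f'=\delta$ on $X'$. If $\delta=0$, we can have $\partial f'=0$ everywhere.*

*Proof.* Pick $w\notin X'$, and adjust $f(v,w)=-f(w,v)$ for each $v\in X'\setminus X$. For the last claim, take $X'=[m]\setminus\{w\}$ and use $\sum_v\partial f'(v)=0$. ∎

From now on, $b$ and $b'$ range over vectors whose coordinate sum is $0$ or $N/2$. The *base* of a tuple of nodes is the set of vertices of $[m]$ below its entries. Tuples $\mathbf i$ in $G(b)$ and $\mathbf i'$ in $G(b')$ are *related* if $\mathbf i'=f\mathbf i$ for a flow with $\partial f=b'-b$ on their base. Corresponding subtuples of related tuples are related.

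**Lemma 2.** *If $\mathbf i,\mathbf i'$ are related and have length at most $k$, there is a bijection $\pi$ between the node sets such that $(\mathbf i,j)$ and $(\mathbf i',\pi j)$ are related for all $j$.*

*Proof.* Let $X$ be the base. For each $v$, extend the flow from $X$ to $X\cup\{v\}$ by Lemma 1. Use this extension to define $\pi$ over $v$. ∎

### A.2 Hiding the discrepancy modulo $2^c$

Fix $Y\subseteq[m]$ with $|Y|\le k$, and fix $r\notin Y$. Call a flow *good on $X$* if it belongs to $\Phi_Y$ and satisfies $\partial f=\frac N2 1_r$ on $X$.

Let $R=\mathbb Z/2^c$. In the group ring $R[\Phi]$ we write $[f][g]=[f+g]$. Let $\operatorname{res}_X:R[\Phi]\to R[\Phi/\Phi_X]$ be the natural ring homomorphism.

**Lemma 3.** *There is a unit $\sigma\in R[\Phi_Y]$ with the following property. For every $X$ with $|X|\le k$, some linear combination $\sigma^X$ of flows good on $X$ satisfies $\operatorname{res}_X\sigma=\operatorname{res}_X\sigma^X$.*

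*Proof.* Put $\kappa_j=\binom{2D-1-j}{D-j}$. By Lucas' theorem, $\kappa_0$ is odd. For $1\le j\le k$,

$$\frac{\kappa_j}{\kappa_0}=\frac{D(D-1)\cdots(D-j+1)}{(2D-1)(2D-2)\cdots(2D-j)}.$$

The $2$-adic valuation of this ratio is

$$\nu_2(D)+\nu_2((j-1)!)-\nu_2(j!)=\nu_2(D)-\nu_2(j)\ge c.$$

So $\kappa_j=0$ in $R$ for $1\le j\le k$.

Place in $[m]\setminus Y$ a complete $(2D-1)$-ary tree of height $k$ with root $r$. It has at most $(2D)^k$ vertices, so it fits. Let $\operatorname{ht}(v)$ denote height, with leaves at height zero. For a child $w$ of $v$, let $g_w$ be the flow supported on the edge $vw$ with $g_w(v,w)=D^{\operatorname{ht}(w)}$.

Set $\sigma_v=1$ at the leaves. At every other vertex set

$$\sigma_v=\kappa_0^{-1}\sum_{\substack{W\subseteq\mathrm{children}(v)\\|W|=D}}\ \prod_{w\in W}[g_w]\,\sigma_w.\tag{2}$$

Let $\sigma=\sigma_r$. The coefficients of each $\sigma_v$ sum to one. Each element $[f]-1$ is nilpotent, because its $N$-th power is divisible by two. Hence $\sigma-1$ is nilpotent and $\sigma$ is a unit.

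Now fix $X$. We first show that

$$v\notin X\quad\Longrightarrow\quad\operatorname{res}_X\sigma_v=1.\tag{3}$$

This is clear at a leaf. Otherwise write $\operatorname{res}_X([g_w]\sigma_w)=1+u_w$ for each child $w$. If the subtree of $w$ misses $X$, all flows occurring in $[g_w]\sigma_w$ lie in $\Phi_X$, so $u_w=0$. Thus at most $k$ of the $u_w$ are nonzero. Expanding (2) gives

$$\operatorname{res}_X\sigma_v=\kappa_0^{-1}\sum_{U}\kappa_{|U|}\prod_{w\in U}u_w=1,$$

where $U$ ranges over sets of children with $u_w\neq0$. This proves (3).

Next we prove the following claim by induction on height. *If the subtree of $v$ contains at most $\operatorname{ht}(v)$ vertices of $X$, then $\sigma_v$ has the same restriction as a combination of flows $f\in\Phi_Y$ with $\partial f=D^{\operatorname{ht}(v)}1_v$ on $X$.*

If $v\notin X$, the zero flow works, by (3). If $v\in X$, then $v$ is not a leaf, and the induction hypothesis applies to all its children. After substitution, every flow in $[g_w]\sigma_w$ satisfies

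$$\partial f=D^{\operatorname{ht}(w)}(1_v-1_w)+D^{\operatorname{ht}(w)}1_w=D^{\operatorname{ht}(v)-1}1_v\quad\text{on }X.$$

Each product in (2) has $D$ such factors, which proves the claim.

At the root, the claim is the lemma, since $D^k=N/2$. ∎

### A.3 Proof that the test does not separate the graphs

We show by induction on $t$ that related $k$-tuples have the same color $h^{(t)}$, simultaneously for all $b,b'$. This proves statement 2 of Theorem 1. Indeed, starting from the empty tuple, repeated use of Lemma 2 gives a bijection between the $k$-tuples of $G_0$ and $G_1$ that matches related tuples.

**Initial colors.** Related pairs agree on equality and adjacency. By Lemma 2, related nodes have equal degrees. So $A(i,j)=A'(i',j')$ for related pairs, under either matrix representation.

Applying Lemma 2 to $A^{p+1}(i,j)=\sum_lA^p(i,l)A(l,j)$ extends this equality to all powers. The traces of all powers then agree, so the graphs are cospectral. Each $P_q$ is a polynomial in $A$ determined by the spectrum. Hence $E(i,j)=E'(i',j')$.

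**Update.** Let $\mathbf i,\mathbf i'$ be related. The multisets in (1) agree by Lemma 2 and the induction hypothesis. It remains to compare the similarity classes.

Fix $I,J$, each of length $\ell$. Let $Y$ be the base of the entries outside these positions, and choose $r\notin Y$. By Lemma 1, extend the relating flow from $Y$ to $[m]\setminus\{r\}$, and apply it as an isomorphism to the first graph. We may now assume that the entries outside $I,J$ are identical in the two graphs, and that $b'-b$ is zero or $\frac N2 1_r$. In the first case there is nothing to prove, so assume the second.

For $x\in[m]^\ell$, let $T_x$ and $T'_x$ be the sets of $\ell$-tuples over $x$ in the two graphs. We also write $x$ for its set of entries. A flow good on $x$ maps $T_x$ bijectively to $T'_x$.

Let $M,M'$ be the matrices of any one color, with blocks $M_{xy},M'_{xy}$. A flow good on $x\cup y$ fixes all nodes over $Y$, and is automatically good on $Y$. The induction hypothesis therefore gives $M'(f\mathbf u,f\mathbf v)=M(\mathbf u,\mathbf v)$ for $\mathbf u\in T_x$ and $\mathbf v\in T_y$. As linear maps,

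$$f\,M_{xy}=M'_{xy}\,f\qquad\text{for every $f$ good on }x\cup y.\tag{4}$$

We need isomorphisms $S_x:R^{T_x}\to R^{T'_x}$, independent of the color, such that

$$S_xM_{xy}=M'_{xy}S_y\qquad\text{for all }x,y.\tag{5}$$

Their direct sum is the required matrix $S$. Every ring in $\mathcal R_c$ receives a homomorphism from $\mathbb Z/2^c$ or from $\mathbb Z[1/2]$, so it suffices to treat these two rings.

*Case 1: $R=\mathbb Z/2^c$.* The unit $\sigma$ of Lemma 3 acts invertibly on the free $R$-module spanned by all $\ell$-tuples of $\widehat G$ over $x$. This action depends only on $\operatorname{res}_x\sigma$, so it maps $R^{T_x}$ into $R^{T'_x}$. Let $S_x$ be the restricted map. It is an injection between finite sets of equal size, so it is bijective.

Since $|x\cup y|\le k$, both $S_x$ and $S_y$ are given by the same combination $\sigma^{x\cup y}$ of flows good on $x\cup y$. Thus (5) is a linear combination of instances of (4).

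*Case 2: $R=\mathbb Z[1/2]$.* Let $\Delta=\{g\in\Phi_Y:\partial g=0\}$. It acts by automorphisms on both graphs, and commutes with $M$, $M'$ and all flows.

The primitive idempotents $\varepsilon$ of $\mathbb Q[\Delta]$ have coefficients in $|\Delta|^{-1}\mathbb Z\subseteq R$. They therefore decompose all our modules. Each $\mathbb Q[\Delta]\varepsilon$ is a field, which implies:

$$\text{if }\varepsilon R^{T_z}\ne0\text{ and }g\in\Delta\text{ fixes }T_z\text{ pointwise, then }[g]\varepsilon=\varepsilon.\tag{6}$$

Any flow good on $x$ is an isomorphism of $\Delta$-modules from $R^{T_x}$ to $R^{T'_x}$. We may therefore ignore idempotents that annihilate every $R^{T_x}$. For each other $\varepsilon$, fix $z\in[m]^\ell$ with $\varepsilon R^{T_z}\ne0$, and fix a flow $f_\varepsilon$ good on $z$.

Define $S_x$ on $\varepsilon R^{T_x}$ as the action of any flow that is good on $x\cup z$ and agrees with $f_\varepsilon$ at $z$. Such flows exist by Lemma 1, applied with $X=z\cup Y$. All subsets of $[m]$ used in this case have size at most $2k<m$.

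The choice of flow does not matter. By Lemma 1, the difference of two choices agrees at $x\cup z\cup Y$ with some $g\in\Delta$. This $g$ fixes $T_z$ pointwise, so it acts trivially on $\varepsilon R^{T_x}$ by (6).

The map $S_x$ sends each $\varepsilon R^{T_x}$ bijectively onto $\varepsilon R^{T'_x}$, so it is invertible. Given $x$, $y$ and $\varepsilon$, we can compute both $S_x$ and $S_y$ with one flow good on $x\cup y\cup z$. Then (4) gives (5) on the $\varepsilon$-component. This completes the induction. ∎

### A.4 Proof of the multiplicity bound

A tail consists of $s$ disjoint paths. For the adjacency matrix, we join the circle node to the first two nodes of each path. For the Laplacian, we join it to the first node only.

Attaching a tail adds a diagonal block $B$ to the graph matrix. This block is coupled to the circle node by a vector $\beta$, and the diagonal entry of the circle node increases by $\delta$. Here $\delta=0$ for the adjacency matrix and $\delta=s$ for the Laplacian. Put

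$$\varphi(\lambda)=\delta+\beta^T(\lambda-B)^{-1}\beta.$$

In the Laplacian case we consider only $\lambda>0$ throughout. This suffices because the Laplacian of a connected graph has a simple zero eigenvalue and no negative ones.

**Lemma 4 (Tails).** *Let $\Lambda$ be a finite set of values of $\lambda$, and let $C>0$. For every sufficiently large $s$, there is a tail with $s$ paths such that:*

1. *$B$ has a simple spectrum, disjoint from $\Lambda$.*
2. *No eigenvector of $B$ is orthogonal to $\beta$.*
3. *$|\varphi(\lambda)|>C$ for all $\lambda\in\Lambda$.*

*Proof.* The function $\varphi$ is a sum of one contribution per path. For item 3, it suffices that at each $\lambda\in\Lambda$ these contributions have a common sign and are bounded away from zero, independently of $s$.

We use Dirichlet's approximation theorem in the following form. Given finitely many angles $\theta$ and a positive integer $Q$, some positive multiple $L$ of $Q$ makes every $L\theta$ as close to $2\pi\mathbb Z$ as desired.

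*Adjacency matrix.* A path with $L$ nodes has eigenvalues $2\cos\theta$ for $\theta=j\pi/(L+1)$, $1\le j\le L$, with eigenvectors $(\sin i\theta)_i$. The sum of the first two entries is $\sin\theta\,(1+2\cos\theta)$, which is nonzero when $3\nmid L+1$.

Choose each length $L_i$ to be a multiple of $3\prod_{j<i}(L_j+1)$. The numbers $L_i+1$ are then pairwise coprime and prime to $3$. This gives a simple spectrum and item 2.

For a single path we have $\beta=(I+B)1_1$. Its contribution at $\lambda=2\cos\theta\in(-2,2)$ is therefore

$$(1+\lambda)^2\,\frac{\sin L\theta}{\sin(L+1)\theta}-(\lambda+2).$$

Take $L\theta$ close to $2\pi\mathbb Z$ for all such $\lambda\in\Lambda$. Then $\lambda$ is not an eigenvalue of the path, and the contribution is below $-(\lambda+2)/2$.

If $|\lambda|\ge2$, then $\lambda-B$ is definite. The contribution has the sign of $\lambda$ and absolute value at least $2/(|\lambda|+2)$.

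*Laplacian.* The block of a path is tridiagonal with diagonal $(2,\dots,2,1)$. Its eigenvalues are $2-2\cos\theta$ for $\theta=(2j-1)\pi/(2L+1)$, $1\le j\le L$. Every eigenvector has a nonzero first entry.

Choose $L_i+1$ to be a multiple of $2\prod_{j<i}(2L_j+1)$. The numbers $2L_i+1$ are then pairwise coprime, so the spectrum is simple. The contribution at $\lambda=2-2\cos\theta\in(0,4)$ is

$$1-\frac{\cos(L-\frac12)\theta}{\cos(L+\frac12)\theta}.$$

Take $(L+1)\theta$ close to $2\pi\mathbb Z$ for all such $\lambda\in\Lambda$. Then $\lambda$ is not an eigenvalue of the block, and the contribution is close to $1-\cos(3\theta/2)/\cos(\theta/2)=\lambda>0$.

If $\lambda\ge4$, then $\lambda-B$ is positive definite, and the contribution is at least one. ∎

We attach tails to the core of $G_0$ one circle at a time. At every stage, flows with $\partial f=0$ act by automorphisms. By Lemma 1, $f_v$ can be any vector with zero sum. For admissible $\alpha$, the product $\alpha\cdot f_v$ therefore takes every value in $\mathbb Z_N$. So every rotation of every circle extends to an automorphism.

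Let $d=1$ if $N=2$, and $d=2$ otherwise.

**Lemma 5 (One circle).** *Let $A$ be the current matrix, and let $O$ be a circle without tails. There is a tail for $O$, with arbitrarily many paths, such that the following holds. Every eigenspace of the new matrix of dimension greater than $d$ consists of eigenvectors of $A$ for the same eigenvalue that vanish on $O$, extended by zero.*

*Proof.* The matrix $F(\lambda)=[(\lambda-A)^{-1}]_{O,O}$ is circulant. Its eigenvalues on the Fourier basis are rational functions

$$\rho_j(\lambda)=\lambda^{-1}+\mu_j\lambda^{-2}+\cdots,\qquad j\in\mathbb Z_N,$$

where the $\mu_j$ are the eigenvalues of $A_{O,O}$. Up to sign and a scalar shift, $A_{O,O}$ is the adjacency matrix of an $N$-cycle, or of an edge when $N=2$. Thus $\mu_j\ne\mu_{j'}$ unless $j'=\pm j$.

Let $\Lambda$ consist of the eigenvalues of $A$, the real zeros of all $\rho_j$, and the real zeros of all $\rho_j-\rho_{j'}$ with $j'\ne\pm j$. This set is finite. Outside it, $F(\lambda)$ is invertible and its eigenspaces have dimension at most $d$.

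Let $\Pi$ be the coordinate projection onto $O$. For $\lambda\in\Lambda$, call a real number $t$ *exceptional* if $(\lambda-A)w=t\Pi w$ has a solution with $\Pi w\ne0$. Solutions $w,w'$ for distinct $t,t'$ satisfy $(t-t')w^T\Pi w'=0$. So there are at most $N$ exceptional values for each $\lambda$. Choose a tail by Lemma 4, with $C$ exceeding all their absolute values.

An eigenvector of the new matrix consists of a vector $w$ on the old nodes and vectors $u_i$ on the tails at $i\in O$. They satisfy

$$(\lambda-B)u_i=w_i\beta,\qquad(\lambda-A)w=\sum_{i\in O}(\delta w_i+\beta^Tu_i)\,1_i.\tag{7}$$

Suppose first that $\lambda$ is an eigenvalue of $B$, so that $\lambda\notin\Lambda$. Pairing the first equation with the eigenvector of $B$ gives $w_i=0$ for $i\in O$. The second equation then gives $F(\lambda)(\beta^Tu_i)_{i\in O}=0$, so all $\beta^Tu_i$ vanish. Items 1 and 2 of Lemma 4 now force $u_i=0$, and then $w=0$. This case therefore does not occur.

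Otherwise $w$ determines the $u_i$, and (7) becomes

$$(\lambda-A)w=\varphi(\lambda)\Pi w.$$

If $\lambda\notin\Lambda$, then $w$ is determined by $w|_O$, and $w|_O=\varphi(\lambda)F(\lambda)\,w|_O$. So the eigenspace has dimension at most $d$.

If $\lambda\in\Lambda$, then $\varphi(\lambda)$ is not exceptional. So $\Pi w=0$, all $u_i$ vanish, and $Aw=\lambda w$. ∎

Apply Lemma 5 to each circle in turn. Use enough paths that the degree on the current circle exceeds three and exceeds every other degree in the graph.

Suppose the final graph $G_0$ has an eigenspace of dimension greater than $d$. Going backwards through the construction, Lemma 5 yields a nonzero eigenvector $w$ of the core that vanishes on every circle. The eigenvalue equation at $(v,\alpha,z)$ reads

$$\sum_{a:\ \alpha\cdot a=z}w(v,a)=0.\tag{8}$$

The points over $v$ form the group of zero-sum vectors. Each character of this group is $a\mapsto\exp(2\pi\mathrm i\,\xi\cdot a/N)$ for some $\xi$ with a zero coordinate. Such a $\xi$ is a multiple of an admissible $\alpha$. This is trivial for $\xi=0$, and otherwise we divide out the largest common power of two.

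By (8), all Fourier coefficients of $w(v,\cdot)$ vanish. Hence $w=0$, a contradiction.

Thus $G_0$ has multiplicity at most $d$. So does $G_1$, which is cospectral with it by Section A.3. This proves statement 3, and gives a simple spectrum when $N=2$. ∎

### A.5 Proof that the graphs are not isomorphic

Corresponding circles of $G_0$ and $G_1$ have the same degree. By the choice of tails, this degree identifies the circle. So an isomorphism from $G_0$ to $G_1$ preserves every circle.

It also preserves the set of points over each $v$. These are exactly the nodes outside the circles that are adjacent to at least two circles over $v$.

Let $(v,a^v)$ be the image of the point $(v,0)$. In $G_0$, the unique neighbor of $(v,0)$ on the circle $(v,1_u)$ is adjacent to the unique neighbor of $(u,0)$ on the circle $(u,1_v)$. The same must hold for the images, so $a^v_u=-a^u_v$ for all $u\ne v$. Summing gives

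$$\frac N2=\sum_v\sum_{u\ne v}a^v_u=0\quad\text{in }\mathbb Z_N,$$

a contradiction. This proves statement 1 and completes the proof of Theorem 1. ∎
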